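# Sharp threshold for least squares estimators of Sobol' sensitivity indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sobol' indices computed from a least squares Legendre metamodel with maximum degree truncation, $N$ regressors and $n$ independent uniform design points, in a fixed dimension $d\ge2$. Panin proved that they are consistent when $N^2\ln N/n\to0$. For noisy observations of a $d$-smooth model, we show that the exact threshold is
$$n^*=(\gamma_d/2)^d\,N^2/(\ln N)^d .$$
Here $\gamma_d$ is given by a variational formula and lies between $\max(1,0.3d)$ and $d$. If $n\ge(1+\varepsilon)n^*$, all estimates are consistent. If $N\ll n\le(1-\varepsilon)n^*$, then for every square-integrable model the estimator asymptotically assigns the whole variance to the interaction of all $d$ inputs. Without noise, the same collapse occurs along a subsequence, below a smaller multiple of $n^*$, for a suitable function of one input with any prescribed finite smoothness. The main step is the exact exponential rate of the smallest eigenvalues of the information matrix.

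**Keywords:** global sensitivity analysis, Sobol' indices, polynomial chaos, random design, equilibrium measure.

## 1. Introduction

Sobol' indices [2] divide the variance of a computational model among its inputs and their interactions. When model runs are expensive, it is common to fit a polynomial metamodel by least squares and read the indices off its coefficients [3]. One must then decide how many regressors the sample can support.

Panin [1] bounded the error of the indices by the relative error of the metamodel, and derived risk bounds under a stability condition. For Legendre polynomials with maximum degree truncation, consistency follows if $N^2\ln N/n\to0$. The experiments in [1] give good estimates from much smaller samples. Moreover, the indices are bounded and do not change when the metamodel is rescaled, so ill-conditioning alone does not determine their behavior. How far can the condition be relaxed, and what does the estimator report beyond that point?

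### Stability of least squares metamodels

The condition in [1] comes from Cohen, Davenport and Leviatan [4]; see [5] for general polynomial spaces. For random points in one variable, Xu and Zhang [6] show that the condition number is superpolynomially large when $n$ falls below the squared degree by a power. For $n$ equispaced points and degree $m$, Coppersmith and Rivlin [7] found the growth $\exp(\Theta(m^2/n))$. Other deterministic nodes are treated in [8].

Exact exponents in one variable are governed by the constrained equilibrium problem of Rakhmanov [9] and Dragnev and Saff [10]. Our variational formula is a multivariate counterpart of that problem for random points. It rests on the asymptotics of weighted Vandermonde determinants due to Berman, Boucksom and Witt Nyström [11, 12]. The connection between square determinants at independent nodes and pluricomplex energy appears in the work of Berman [13].

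### Contribution

For noisy observations of a $d$-smooth model, we locate the consistency threshold up to a factor $1+o(1)$ and find the limit of the estimates below it (Table 1). This limit depends neither on the model nor on the noise distribution. In particular, an input that the model ignores receives a total effect tending to one. We also give a noiseless example.

These results follow from the exact exponent of the smallest eigenvalues of the information matrix. To our knowledge, neither this exponent nor the limit of the indices has been published.

**Table 1.** Least squares Legendre estimates from noisy data, as $N\to\infty$.

| Sample size | Model | Estimates |
|---|---|---|
| $n\gg N^2\ln N$ | square-integrable | consistent [1] |
| $n\ge(1+\varepsilon)n^*$ | $d$-smooth | consistent |
| $N\ll n\le(1-\varepsilon)n^*$ | square-integrable | $\hat S_{\{1,\dots,d\}}\to1$ |

Section 2 fixes the setting. Section 3 states the results on Sobol' indices, and Section 4 those on the information matrix. Appendix A contains the proofs.

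## 2. Sobol' indices

### 2.1. Sobol–Hoeffding decomposition

Fix $d\ge2$ and write $[d]=\{1,\dots,d\}$. Let $\mu$ be the uniform probability measure on $\mathcal X=[-1,1]^d$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Denote by $\mathbb E_i$ integration over $x_i$.

Every $f\in L^2(\mu)$ has an orthogonal decomposition $f=\sum_{U\subseteq[d]}f_U$, where $f_U$ depends only on $x_U$ and $\mathbb E_if_U=0$ for $i\in U$. For nonconstant $f$ and $U\ne\varnothing$, the Sobol' and total-effect indices are
$$S_U=\frac{\|f_U\|_\mu^2}{\mathbb V_\mu[f]},\qquad T_U=\sum_{U'\cap U\ne\varnothing}S_{U'}.$$
As in [1], $f$ is *$p$-smooth* if $p=k+\beta$, with integer $k\ge0$ and $0<\beta\le1$, and $f\in C^k(\mathcal X)$ has $\beta$-Hölder derivatives of order $k$.

### 2.2. Approximation construction

The following condition holds throughout.

**Condition 1.** We observe $y_j=f(\mathbf x_j)+\eta_j$ for $j\le n$. The points $\mathbf x_j$ are i.i.d. with law $\mu$. The errors are i.i.d., independent of the design, and centered, with a fixed law of variance $\sigma^2<\infty$.

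Let $V_m$ be the space of polynomials of degree less than $m$ in each variable. Its dimension is $N=m^d$. The vector $\Psi$ of orthonormal Legendre regressors satisfies $\sup_{\mathcal X}\|\Psi\|^2=N^2$ [1, Section 4.1.1]. Hence
$$\|g\|_\infty\le N\|g\|_\mu,\qquad g\in V_m.\tag{2.1}$$
Put
$$\|g\|_n^2=\frac1n\sum_jg(\mathbf x_j)^2,\qquad G=\frac1n\sum_j\Psi(\mathbf x_j)\Psi(\mathbf x_j)^T,$$
and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $G$. For $n\ge N$, the least squares fit $\hat f\in V_m$ is almost surely unique. Its indices are $\hat S_U$ and $\hat T_U$, with arbitrary values in $[0,1]$ if $\hat f$ is constant.

**Definition 1.** The estimates are *consistent* if $\mathbb E(S_U-\hat S_U)^2\to0$ for all $U$. They *collapse* if $\hat S_{[d]}\to1$ in probability.

Under collapse, every other $\hat S_U$ tends to zero and every $\hat T_U$ tends to one. We write w.h.p. for "with probability tending to one".

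## 3. Threshold for Sobol' indices estimation

### 3.1. Critical sample size

For continuous $\phi$ on $\mathcal X$, define
$$W(\phi)=\lim_{m\to\infty}\frac1{mN}\ln\det\int\Psi\Psi^Te^{-m\phi}\,d\mu .\tag{3.1}$$
The limit exists by [11]. For $\tau>1$ and $h\ge0$, put
$$J_\tau(\phi)=-W(\phi)-\tau\int\phi\,d\mu,\qquad F_\tau(h)=\sup_{\phi\in C(\mathcal X),\ 0\le\phi\le h}J_\tau(\phi).$$
Let $a(\tau)$ be the height above which the constraint $\phi\le h$ has no effect:
$$a(\tau)=\inf\{h\ge0:\ F_\tau\text{ is constant on }[h,\infty)\}.$$

**Theorem 1.** *The limit $\gamma_d=\lim_{\tau\to\infty}\tau^{1/d}a(\tau)$ exists, and $\max(1,0.3d)\le\gamma_d\le d$.*

The *critical sample size* is
$$n^*=\Big(\frac{\gamma_d}{2\ln N}\Big)^dN^2 .$$

### 3.2. Noisy case

**Theorem 2.** *Let $\sigma>0$ and $N\to\infty$.*

*(a) If $f$ is nonconstant and $p$-smooth, and $\liminf n/n^*>\max(1,d/p)^d$, the estimates are consistent.*

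*(b) If $N/n\to0$ and $\limsup n/n^*<1$, the estimates collapse for every $f\in L^2(\mu)$.*

*In particular, the threshold $n^*$ is sharp for each nonconstant $d$-smooth model.*

**Example 1.** Let $f(\mathbf x)=x_1$, observed with arbitrarily small fixed noise. For $n\sim1.01\,n^*$, the risk $\mathbb E(S_1-\hat S_1)^2$ tends to zero. For $n\sim0.99\,n^*$, it tends to one, the largest possible value, although $f$ belongs to the approximation space.

**Discussion.** Theorem 2 relaxes the sample size requirement of [1, Corollary 6] by a factor of order $(\ln N)^{d+1}$ for smooth models. It also shows that, for $d$-smooth models, no further constant factor can be gained.

The failure is specific to least squares. For bounded $f$, the projection estimator is consistent throughout the range of part (b), by [1, Corollary 4].

For $d=3$ and $N=125$, the stability condition of [1] requires more than two million points, whereas $n^*<470$. This comparison is only indicative, since our result is asymptotic.

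### 3.3. Noiseless case

**Theorem 3.** *Let $\sigma=0$, $p>0$ and $N\to\infty$.*

*(a) If $\liminf n/n^*>(d/p)^d$, the estimates are consistent for every nonconstant $p$-smooth $f$.*

*(b) If $N/n\to0$ and $\limsup n/n^*<(1+4p)^{-d}$, there is a nonconstant $p$-smooth function of $x_1$ alone for which the estimates collapse along a subsequence. For this function, $\limsup\mathbb E(S_1-\hat S_1)^2=1$.*

We do not claim that the constants in Theorem 3 are optimal.

## 4. Asymptotic behavior of the information matrix

We first take $n$ proportional to $N$. Write $a(\tau-)$ for the left limit of $a$.

**Theorem 4.** *The function $a$ is finite and nonincreasing on $(1,\infty)$. Let $m\to\infty$ and $n/N\to\tau>1$. Then, for every $h\ge0$,*
$$-\frac1{mN}\ln\det\big(G+e^{-mh}I\big)\to F_\tau(h)\quad\text{in probability}.\tag{4.1}$$
*For every $\varepsilon>0$, w.h.p.*
$$a(\tau)-\varepsilon\le-\frac1m\ln\lambda_1\le a(\tau-)+\varepsilon .$$

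For larger samples, the relevant parameter is
$$\rho=(N^2/n)^{1/d}=m^2n^{-1/d}.$$
Note that $\rho/m=(N/n)^{1/d}$.

**Theorem 5.** *Let $N/n\to0$ and $\liminf\rho/\ln n>0$. Then, for every fixed $r$,*
$$-\frac{\ln\lambda_r}{\rho}\to\gamma_d\quad\text{in probability}.$$

Theorem 5 explains the threshold. Along an eigenfunction with eigenvalue $\lambda$, the noise contributes $\sigma^2/(n\lambda)$ to the expected squared norm of $\hat f$. This becomes large when $\gamma_d\rho$ exceeds $\ln n$. The corresponding eigenfunctions concentrate at the corners of the cube, and such a function is almost a pure interaction of order $d$.

## 5. Conclusion

For noisy observations of $d$-smooth models, least squares Legendre estimates pass from consistency to collapse at $n=(1+o(1))n^*$. Three questions remain open: a closed form for $\gamma_d$, the exact constants for $p<d$ or $\sigma=0$, and the limit of the indices when $n$ is proportional to $N$.

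## Appendix A. Proofs

### A.1. Known results

For $z\in\mathcal X^N$, put $\Delta(z)=\det(\Psi(z_1),\dots,\Psi(z_N))$ and
$$D_m(\phi)=\max_z\Big\{\ln\Delta(z)^2-m\sum_j\phi(z_j)\Big\}.$$
The maximizers are called *Fekete configurations*. The following statements hold for all continuous $\phi$.

**(P1)** The limit (3.1) exists, is finite, and equals $\lim D_m(\phi)/(mN)$ [11, Corollary A]. In particular, $W$ is convex and 1-Lipschitz.

**(P2)** There is a probability measure $\mu_\phi$ on $\mathcal X$ such that $\frac{d}{ds}W(\phi+sv)\big|_{s=0}=-\int v\,d\mu_\phi$ for all continuous $v$ [11, Theorem B].

**(P3)** The empirical measures of Fekete configurations converge weakly to $\mu_\phi$. So do the measures $N^{-1}\sum_jg_j^2e^{-m\phi}\mu$, where $(g_j)$ is an orthonormal basis of $V_m$ in $L^2(e^{-m\phi}\mu)$ [12].

These are the cited results for the line bundle $\mathcal O(1,\dots,1)$ on $(\mathbb P^1)^d$. Their Bernstein–Markov hypothesis follows by applying (2.1) on small subcubes.

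**(P4)** Let $\omega$ be a probability measure on $[-1,1]$ such that $v(x)=2\int\ln|x-y|\,d\omega(y)$ is continuous. If $u(\mathbf x)=\sum_iv(x_i)+\text{const}$, then $\mu_u=\omega^{\otimes d}$.

In one variable, (P4) is the characterization of the equilibrium measure [14, Chapter I]. The general case follows because the second sequence in (P3) then consists of product measures.

We also use two Remez inequalities. Let $P$ have total degree at most $k$, and let $E$ have relative volume at least $s$ in a convex body $B\subset\mathbb R^d$. Then [15]
$$\sup_B|P|\le(4d/s)^k\sup_E|P|.\tag{A.1}$$
If $B$ is a segment and $s=1-\kappa^2$ with $\kappa\le1/2$, the classical inequality gives
$$\sup_B|P|\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^k\sup_E|P|\le e^{3\kappa k}\sup_E|P|.\tag{A.2}$$

### A.2. Bounds for $a(\tau)$

**Lemma 1.** *The function $a$ is finite, and*
$$\max(1,0.3d)\le\liminf_{L\to\infty}La(L^d)\le\limsup_{L\to\infty}La(L^d)\le d .$$

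*Proof.* 1) For $A\succ0$ and $B\succeq0$, the ratio $\det(A+B)/\det A=\det(I+B^{1/2}A^{-1}B^{1/2})$ decreases in $A$. Apply this to the matrices in (3.1), using $e^{-m\phi}+e^{-mu}=e^{-m(\phi\vee u)}+e^{-m(\phi\wedge u)}$. We get
$$W(\phi\vee u)+W(\phi\wedge u)\le W(\phi)+W(u).$$
Convexity gives $W(v)\ge W(u)-\int(v-u)\,d\mu_u$. Taking $v=\phi\vee u$ and $v=\phi\wedge u$, we obtain
$$J_\tau(\phi\wedge u)-J_\tau(\phi)\ge\int(\phi-u)_+\,d(\tau\mu-\mu_u),$$
$$J_\tau(\phi\vee u)-J_\tau(\phi)\ge\int(u-\phi)_+\,d(\mu_u-\tau\mu).$$
Two comparison rules follow.

- (i) If $u\ge0$ and $\mu_u\le\tau\mu$, then $a(\tau)\le\max u$.
- (ii) If $\mu_u\ge\tau'\mu$ on $\{u>0\}$ for some $\tau'>\tau$, then $a(\tau)\ge\max u$.

For (ii), let $0\le\phi\le h<\max u$. Passing to $\phi\vee u$ gains at least $(\tau'-\tau)\int(u-h)_+\,d\mu$, which is positive and independent of $\phi$.

2) For $L>1$, let $\omega$ be Rakhmanov's measure: the average over $s\in[0,1]$ of the arcsine laws on $[-r_s,r_s]$, where $r_s=\sqrt{1-s^2/L^2}$. Integration in $s$ gives its density
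$$\frac L\pi\arcsin\min\Big(1,\frac1{L\sqrt{1-x^2}}\Big).$$
This is at most $L/2$, with equality for $|x|\ge r_1$. Up to a constant, twice its potential is
$$v(x)=2\int_0^1\operatorname{arcosh}\max(1,|x|/r_s)\,ds .$$
This function is nonnegative and vanishes for $|x|\le r_1$. Its maximum is $q(L)=2\int_0^1\operatorname{artanh}(s/L)\,ds\sim1/L$.

By (P4), rule (i) applies to $\sum_iv(x_i)$ and gives $a(L^d)\le dq(L)$. The function $\sum_iv(x_i)-(d-1)q(L)$ is positive only if all $|x_i|>r_1$. Rule (ii) therefore gives $a(\tau)\ge q(L)$ for $\tau<L^d$.

3) Put $\delta=\sqrt3/(\pi eL)$, $c=\sqrt{1+\delta^2}$ and $\kappa=3\delta/(8c)$. Let $\omega$ now be $1+2\kappa$ times the arcsine law, minus $\kappa$ times the balayages onto $[-1,1]$ of unit masses at $c$ and $-c$ [14, Chapter II]. It has mass one and density
$$\frac1{\pi\sqrt{1-x^2}}\Big(1+2\kappa-\frac34\,\frac{\delta^2}{c^2-x^2}\Big)\ge\frac{\sqrt3}{2\pi\sqrt{c^2-x^2}}.$$
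Here we used $\frac14+\frac34w^2\ge\frac{\sqrt3}2w$ with $w^2=(1-x^2)/(c^2-x^2)$. Up to a constant, twice its potential is
$$v(x)=4\kappa\ln\frac{\sqrt3}{\pi L\sqrt{c^2-x^2}}.$$
Thus the density is at least $\frac L2e^{v/(4\kappa)}$. For $u=\sum_iv(x_i)$, it follows that $\mu_u\ge L^d\mu$ on $\{u>0\}$. Since $v(1)=4\kappa$, rule (ii) gives $a(\tau)\ge4\kappa d$ for $\tau<L^d$. Finally, $4\kappa L\to3\sqrt3/(2\pi e)>0.3$. ∎

### A.3. Proof of Theorem 4

1) *Upper bound on the determinant.* Let $\mu_n$ be the empirical measure of the design. Andréief's identity gives
$$\det(G+e^{-mh}I)=\frac1{N!}\int\Delta^2\,d(\mu_n+e^{-mh}\mu)^{\otimes N}.$$
Expand the product into $2^N$ terms, and consider one with $k$ factors $e^{-mh}\mu$. Its integrand vanishes unless the other $N-k$ arguments are distinct design points. In that case, for $0\le\phi\le h$,
$$e^{-mhk}\Delta(z)^2\le\exp\Big(D_m(\phi)+m\sum_{j\le n}\phi(\mathbf x_j)\Big).$$
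By (P1) and the law of large numbers,
$$\frac1{mN}\ln\det(G+e^{-mh}I)\le-J_\tau(\phi)+o_P(1).$$
Optimizing over $\phi$ proves one half of (4.1).

2) *A nearly optimal configuration.* Fix $\varepsilon\in(0,1/2)$, and let $\mathcal K=\{\phi\in C(\mathcal X):0\le\phi\le h\}$. The functional $J_\tau$ is bounded and continuous on this complete metric space. Ekeland's principle [16] provides $\phi\in\mathcal K$ with
$$J_\tau(\psi)\le J_\tau(\phi)+\varepsilon\|\psi-\phi\|_\infty\quad\text{for all }\psi\in\mathcal K.$$
Differentiating along segments gives $\int(\psi-\phi)\,d(\mu_\phi-\tau\mu)\le\varepsilon h$. Let $\vartheta$ be the mass of $(\mu_\phi-\tau\mu)_+$. The supremum over $\psi$ yields
$$h\vartheta\le\int\phi\,d(\mu_\phi-\tau\mu)+\varepsilon h.$$
By (P1) and (P3), Fekete configurations $z$ for $\phi$ satisfy
$$\lim\frac{\ln\Delta(z)^2}{mN}=W(\phi)+\int\phi\,d\mu_\phi\ge-F_\tau(h)+h\vartheta-\varepsilon h.\tag{A.3}$$

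Cut $\mathcal X$ into finitely many boxes of diameter at most $\delta<1/4$, using hyperplanes of $\mu_\phi$-measure zero. In each box $B$, mark as many points of $z$ as possible, up to $(1-\varepsilon)^{d+1}n\mu(B)$. By (P3), the unmarked fraction is at most $\vartheta+(d+1)\tau\varepsilon+o(1)$.

3) *Random displacement.* For marked $z_j$, let $w_j$ be independent and uniform on the box containing $z_j$. Otherwise put $w_j=z_j$. The polynomial
$$P(\zeta)=\Delta\big(z+\zeta(w-z)\big)$$
has degree at most $dmN$. For complex $|\zeta|\le1/\delta$, all coordinates have modulus at most 2, so $|P(\zeta)|\le e^{CmN}$. By (A.3), $|P(0)|\ge e^{-CmN}$. Here $C$ does not depend on $\delta$.

By Jensen's formula, at most $4CmN/\ln(1/\delta)$ roots have modulus at most $\delta^{-1/2}$. Write $P(\zeta)=P(0)\prod_\alpha(1-\zeta/\alpha)$. For any root, the average of $(-\ln|1-\zeta/\alpha|)_+$ over $\zeta\in[1-\varepsilon,1]$ is at most a constant $C_\varepsilon$. Indeed, $|1-\zeta/\alpha|\ge\frac12\min(1,|\zeta-\alpha|)$. For $|\alpha|>\delta^{-1/2}$, the average is at most $2\sqrt\delta$.

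Hence, for small enough $\delta$, the average of $(\ln|P(0)|-\ln|P(\zeta)|)_+$ is at most $\varepsilon^2mN$, whatever $w$ is. By Fubini's theorem and Markov's inequality, there is a deterministic $\zeta\in[1-\varepsilon,1]$, depending on $m$, such that $z'=z+\zeta(w-z)$ satisfies
$$\mathbb P\{|\Delta(z')|\ge e^{-\varepsilon mN}|\Delta(z)|\}\ge1-\varepsilon.\tag{A.4}$$

4) *Realization inside the design.* Extend the design to an infinite i.i.d. sequence. In each box $B$, scan its points in order. To each marked $z_j$ in turn, assign the next point that lies in $z_j+\zeta(B-z_j)\subseteq B$. The assigned points have exactly the joint law of the marked $z_j'$, so we identify the two.

Each scanned point is accepted with probability $\zeta^d\ge(1-\varepsilon)^d$. By the limit on the number of marks, w.h.p. all assigned points are among the first $n$. On this event, since $\|\Psi\|^2\le N^2$,
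$$G+e^{-mh}I\succeq\frac1n\sum_{\rm marked}\Psi(z_j')\Psi(z_j')^T+\frac{e^{-mh}}{N^3}\sum_{\rm unmarked}\Psi(z_j')\Psi(z_j')^T.$$
Take determinants and use (A.3), (A.4) and $\ln(nN^3)=o(m)$. With probability at least $1-\varepsilon-o(1)$,
$$\frac1{mN}\ln\det(G+e^{-mh}I)\ge-F_\tau(h)-C(d,\tau,h)\,\varepsilon.$$
This proves (4.1).

5) *Counting eigenvalues.* Put $e_i=-m^{-1}\ln\lambda_i$. Then (4.1) says that $N^{-1}\sum_i\min(e_i,h)\to F_\tau(h)$ in probability. Taking differences in $h$ shows the following about the fraction of eigenvalues below $e^{-mh}$:

- for $0\le h<a(\tau)$, it is w.h.p. bounded away from zero;
- for $h>a(\tau)$, it tends to zero in probability.

The first statement gives the lower bound for $-m^{-1}\ln\lambda_1$. The eigenvalues of $nG$ increase when points are added, so the two statements also show that $a$ is nonincreasing.

6) *The smallest eigenvalue.* Let $k=\lfloor\kappa m\rfloor$ with $\kappa\le1/2$. For nonzero $g\in V_m$ and $Q\in V_k$, consider a segment in $\mathcal X$ containing maximum points of $|g|$ and $|Q|$. By (A.2), $|g|\ge e^{-4\kappa dm}\|g\|_\infty$ on a fraction at least $\kappa^2$ of the segment. Applying the one-dimensional case of (A.1) to $Q$ on that set gives
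$$\|g\|_\infty\|Q\|_\infty\le e^{C\kappa\ln(1/\kappa)m}\|gQ\|_\infty.\tag{A.5}$$

Let $a(\tau-)<h'<h$, and suppose $\|g\|_n^2\le e^{-mh}\|g\|_\mu^2$. For small $\kappa$ and large $m$, (A.5) and (2.1) give
$$\|gQ\|_n^2\le e^{-(m+k)h'}\|gQ\|_\mu^2\quad\text{for all }Q\in V_k.$$
So the information matrix of $V_{m+k}$ has at least $k^d$ eigenvalues not exceeding $e^{-(m+k)h'}$. For small $\kappa$ we also have $a(\tau(1+\kappa)^{-d})<h'$. By step 5, this event has probability tending to zero. ∎

### A.4. Concentration at the corners

Write $x_i=\cos\theta_i$ with $\theta\in[0,\pi]^d$. In these coordinates, $\mu$ has density $\prod_i\frac12\sin\theta_i$. Define
$$\mathcal C_H=\{\mathbf x:\ \min(\theta_i,\pi-\theta_i)\le H\rho/m\ \text{ for all }i\}.$$
This is a product of $d$ sets, each of probability at most $(H\rho/m)^2$.

**Lemma 2.** *For any $\varepsilon,c_0>0$ there is $H\ge1$ with the following property. If $n\to\infty$ and $c_0\ln n\le\rho\le m$, then w.h.p.*
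$$\int_{\mathcal X\setminus\mathcal C_H}g^2\,d\mu\le e^{\varepsilon\rho}\|g\|_n^2+n^{-1}\|g\|_\mu^2\qquad\text{for all }g\in V_m .$$

*Proof.* 1) We will choose $\kappa\in(0,1)$, $\delta\in(0,1)$ and $H\ge2\pi$, in this order. The constants $c,C$ depend only on $d$. Put $k=\lfloor\kappa\rho\rfloor$, and divide each side of $[0,\pi]^d$ into $\lceil m/(\delta\rho)\rceil$ equal intervals.

Consider a cell $B$ that meets the complement of $\mathcal C_H$. One of its sides is at distance at least $H\rho/(2m)$ from $\{0,\pi\}$. Therefore
$$n\mu(B)\ge cnH\delta^{2d-1}(\rho/m)^{2d}=cH\delta^{2d-1}\rho^d.\tag{A.6}$$

2) Let $P$ be a polynomial in $\theta$ of total degree less than $k$. By concavity of the sine, the conditional density of $\mu$ on $B$ is at most $2^d$ times the uniform one. So (A.1) shows that $\{|P|\ge C^{-k}\sup_B|P|\}$ has conditional probability at least $1/2$.

Sets of the form $\{P^2\ge t\}$ form a class of VC dimension at most $(2k)^d$. Given $n_B\ge Ck^d$ independent points, all their empirical frequencies are within $1/4$ of their probabilities, except with probability $e^{-cn_B}$ [17, Chapters 12–13]. Also, $B$ receives at least $n\mu(B)/2$ points, except with probability $e^{-n\mu(B)/8}$.

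For large $H$, (A.6) supplies enough points. There are at most $n$ cells for large $n$, and $\rho^d/\ln n\to\infty$. Hence w.h.p., for all these cells and all $P$,
$$\int_BP^2\,d\mu\le\frac{C^k}n\sum_{\mathbf x_j\in B}P^2(\theta(\mathbf x_j)).$$

3) Bernstein's inequality bounds the derivatives of order $k$ of $g(\cos\theta)$ by $m^k\|g\|_\infty$. On each cell, $g$ is therefore within $(C\delta/\kappa)^k\|g\|_\infty$ of its Taylor polynomial of degree $k-1$. Applying step 2 and summing over the cells gives
$$\int_{\mathcal X\setminus\mathcal C_H}g^2\,d\mu\le C^k\|g\|_n^2+(C\delta/\kappa)^{2k}\|g\|_\infty^2 .$$
Choose $\kappa$ so that $C^k\le e^{\varepsilon\rho}$. Since $\rho\ge c_0\ln n$, we can then choose $\delta$ so that $(C\delta/\kappa)^{2k}\le n^{-3}$. It remains to use (2.1) and $N\le n$. ∎

### A.5. Proof of Theorems 1 and 5

We compare two problems whose values of $\rho$ are close, although their degrees may be very different. Primes refer to the second problem.

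**Lemma 3.** *For any $b,c_0>0$ and $\varepsilon\in(0,1)$ there is $L_0>1$ with the following property. Let two sequences $(m,n)$ and $(m',n')$ satisfy $n,n'\to\infty$ and*
$$c_0\ln n\le\rho\le\frac m{L_0},\qquad c_0\ln n'\le\rho'\le\frac{m'}{L_0},\qquad\frac{\rho'}\rho\to(1+\varepsilon)^3.$$
*Then, for every fixed $r$,*
$$\mathbb P\{\lambda_r'\le e^{-(b-\varepsilon)\rho}\}\ge\mathbb P\{\lambda_1\le e^{-b\rho}\}-o(1).$$

*Proof.* 1) *Coupling.* Take $H$ from Lemma 2, applied with $b/2$ in place of $\varepsilon$. Put
$$\ell=\lceil(16dH^2+b+9/c_0)\rho\rceil,\qquad R=3\ell/\varepsilon,\qquad M=m'/(1+\varepsilon).$$
Choose $L_0$ so large that eventually $R\le\min(m,M)$ and $m\sin(t/m)\ge(1+\varepsilon)^{-1/2}t$ on $[0,R]$.

At each corner, measure the angles from that corner. Rescale them by $t=m\theta$ in the first problem and by $t=M\theta$ in the second. On each of the $2^d$ disjoint corner cubes $[0,R]^d$, the two designs have intensities
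$$\prod_i\frac{m\sin(t_i/m)}{2\rho}\qquad\text{and}\qquad\prod_i\frac{(1+\varepsilon)^2M\sin(t_i/M)}{2\rho'} .$$
The ratio of the second to the first is eventually at most a constant $q<1$.

Retain each point of the first design in these cubes with probability equal to this ratio divided by $q$. Given their number, the retained points are i.i.d. with the law required for the second design. Their number is binomial, and its mean is $1/q$ times the mean required number, which tends to infinity. We can thus couple the designs so that, w.h.p., the rescaled points of the second design in each corner cube are among those of the first.

2) *The first polynomial.* Suppose that this inclusion holds, that Lemma 2 applies to the first design, and that $\lambda_1\le e^{-b\rho}$. For large $n$, an eigenfunction $g$ for $\lambda_1$ has at least half of its squared norm in $\mathcal C_H$.

Normalize it by $\max_{\mathcal C_H}|g|=1$. After reflecting both problems, this maximum is attained at some $t^*\in[0,H\rho]^d$. Since $\|g\|_\mu^2\le2(H\rho/m)^{2d}$,
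$$\|g\|_\infty^2\le2(H\rho)^{2d},\qquad\sum_jg(\mathbf x_j)^2\le2H^{2d}\rho^de^{-b\rho}.\tag{A.7}$$

3) *Transfer.* Let $Q$ be a univariate polynomial of degree less than $r$ whose coefficient vector has norm one. All bounds below are uniform in $Q$. With $\operatorname{sinc}s=\sin s/s$, define
$$v(t)=g\big(\cos(t/m)\big)\,Q(t_1^2)\prod_i\operatorname{sinc}^\ell(\varepsilon t_i/\ell),\qquad g_Q(\cos\theta)=\sum_{k\in\mathbb Z^d}v\big(M(\theta+2\pi k)\big).$$
The function $v$ is even in each variable, and its Fourier transform is supported in $(-1-\varepsilon,1+\varepsilon)^d$. Poisson summation shows that $g_Q\in V_{m'}$.

For $|t_i|\ge R$, the $i$-th sinc factor has modulus at most $(R/(3|t_i|))^\ell$. As $M\ge R$, it follows that for $\theta\in[0,\pi]^d$,
$$\big|g_Q(\cos\theta)-v(M\theta)\mathbf 1\{M\theta\in[0,R]^d\}\big|\le\rho^{O(1)}3^{-\ell}.\tag{A.8}$$
The coupling, (A.7) and $\ln n'\le9\rho/c_0$ now give
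$$\sum_jg_Q(\mathbf x_j')^2\le\rho^{O(1)}\big(e^{-b\rho}+n'9^{-\ell}\big)\le\rho^{O(1)}e^{-b\rho}.$$

4) *The norm survives.* By (A.7) and Bernstein's inequality, $|g(\cos(t/m))|\ge1/2$ on a segment of length $\rho^{-O(1)}$ that starts at $t^*$ in the positive $t_1$ direction. Somewhere on this segment, $|Q(t_1^2)|\ge\rho^{-O(1)}$, by equivalence of norms in fixed degree after an affine change of variable.

The segment lies in $[0,2H\rho]^d$, and $\operatorname{sinc}s\ge e^{-s^2}$ for $|s|\le1$. So the product of sinc factors is at least $e^{-\varepsilon\rho/4}$ there. By (2.1) and (A.8),
$$n'\|g_Q\|_\mu^2\ge(\rho')^{-d}\|g_Q\|_\infty^2\ge\rho^{-O(1)}e^{-\varepsilon\rho/2}.$$
The map $Q\mapsto g_Q$ is linear. Its range is thus an $r$-dimensional space on which the Rayleigh quotient of $G'$ is eventually at most $e^{-(b-\varepsilon)\rho}$. ∎

**Proof of Theorems 1 and 5.**

1) Let $\gamma^+$ and $\gamma^-$ be the upper and lower limits of $La(L^d)$. By Lemma 1, both lie in $[\max(1,0.3d),d]$. Since $a$ is nonincreasing, $\gamma^-=\liminf La(L^d-)$ as well.

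Take a sequence as in Theorem 5, with $\rho\ge c_0\ln n$. For fixed $L>1$, consider an auxiliary problem with $\tilde m\to\infty$ and $\tilde n=\lceil(L\tilde m)^d\rceil$. Then $\tilde\rho\le\tilde m/L$, $\tilde\rho\sim\tilde m/L$ and $\tilde\rho/\ln\tilde n\to\infty$. We can choose $\tilde m$ so that $\tilde\rho/\rho$ has any prescribed positive limit.

2) Let $0<b<\gamma^+$ and $\varepsilon\in(0,1)$. Choose $L\ge L_0$ with $La(L^d)>b$, and let $\rho/\tilde\rho\to(1+\varepsilon)^3$. By Theorem 4, $\tilde\lambda_1\le e^{-b\tilde\rho}$ w.h.p. By Lemma 3, $\lambda_r\le e^{-(b-\varepsilon)\tilde\rho}$ w.h.p. Hence $-\rho^{-1}\ln\lambda_r\ge\gamma^+-o_P(1)$.

3) Let $b>\gamma^-$. Choose $\varepsilon$, and then $L\ge L_0$, so that $La(L^d-)<(b-\varepsilon)(1+\varepsilon)^{-3}$. Let $\tilde\rho/\rho\to(1+\varepsilon)^3$. By Theorem 4, $\mathbb P\{\tilde\lambda_1\le e^{-(b-\varepsilon)\rho}\}\to0$. By Lemma 3, $\mathbb P\{\lambda_1\le e^{-b\rho}\}\to0$. Hence $-\rho^{-1}\ln\lambda_1\le\gamma^-+o_P(1)$.

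4) Since $\lambda_1\le\lambda_r$, steps 2 and 3 force $\gamma^+=\gamma^-$. Both theorems follow. ∎

### A.6. Proof of Theorems 2 and 3

Put $s=\gamma_d\rho/\ln n$. For fixed $N$, this decreases in $n$. If $n/n^*\to c\in(0,\infty)$, then $s\to c^{-1/d}$. The hypotheses therefore imply the following.

| | Part (a) | Part (b) |
|---|---|---|
| Theorem 2 | $\limsup s<\min(1,p/d)$ | $\liminf s>1$ |
| Theorem 3 | $\limsup s<p/d$ | $\liminf s>1+4p$ |

1) *Consistency: reduction.* We argue along subsequences. If $N^2\ln N/n\to0$, then [1, Corollary 6] applies. Otherwise, we may assume $N=n^{1/2+o(1)}$.

Choose $s'<s''$ strictly between $\limsup s$ and its bound in the table. Take $\bar m\ge m$ with $\gamma_d\bar\rho/\ln n\to s'$, where $\bar\rho=\bar m^2n^{-1/d}$. Theorem 5 and Lemma 2 apply to $V_{\bar m}\supseteq V_m$. In particular, $\lambda_1\ge n^{-s''}$ w.h.p.

2) *Approximation error.* By Jackson's theorem, some $g\in V_m$ has $\|f-g\|_\infty\le CN^{-p/d}$. Let $\mathcal P$ be the least squares operator, so that $\hat f-g=\mathcal P(f-g)+\mathcal P\eta$. It is a contraction for $\|\cdot\|_n$. Hence w.h.p.
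$$\|\mathcal P(f-g)\|_\mu^2\le\lambda_1^{-1}\|f-g\|_\infty^2\le n^{s''-p/d+o(1)}\to0 .$$

3) *Noise.* Suppose $\sigma>0$, so that $s''<1$. Apply Lemma 2 to $V_{\bar m}$ with $e^{\varepsilon\bar\rho}\le n^{1/8}$. W.h.p., every unit eigenfunction of $G$ with eigenvalue at most $n^{-1/4}$ has at least half of its squared norm in the corresponding corner set. Since $\|\Psi\|^2\le N^2$, the number of such eigenvalues is at most $2N^2(H\bar\rho/\bar m)^{2d}=n^{o(1)}$. Therefore, w.h.p.,
$$\mathbb E\big[\|\mathcal P\eta\|_\mu^2\mid\text{design}\big]=\frac{\sigma^2}n\operatorname{tr}G^{-1}\le\frac{\sigma^2}n\big(Nn^{1/4}+n^{s''+o(1)}\big)\to0 .$$

Thus $\|\hat f-f\|_\mu\to0$ in probability, with or without noise. By [1, Theorem 1], $|S_U-\hat S_U|\le\|\hat f-f\|_\mu/\mathbb V_\mu^{1/2}[f]$. The indices are bounded, so both parts (a) follow.

4) *Collapse: a small ball bound.* Let $\sigma>0$, let $\Pi$ be an orthogonal projection of rank $r$ in $\mathbb R^n$, and let $y\in\mathbb R^n$. Let $e$ be a unit vector parallel to $\Pi y$. Then
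$$\|\Pi(y+\eta)\|^2\ge-\langle e,\eta\rangle^2+\sum_j\Pi_{jj}\min(\eta_j^2,1)+\sum_{j\ne k}\Pi_{jk}\eta_j\eta_k .$$
The variable $\langle e,\eta\rangle^2$ has mean $\sigma^2$. The first sum has mean $c_\eta r$, where $c_\eta=\mathbb E\min(\eta_1^2,1)>0$, and variance at most $r$. The second sum is centered, with variance at most $2\sigma^4r$. By Markov's and Chebyshev's inequalities,
$$\mathbb P\{\|\Pi(y+\eta)\|^2\le1\}\le C/r,\tag{A.9}$$
where $C$ depends only on the noise law.

5) *The fit is large.* Let $Y=(y_j)$. The singular value decomposition of the design matrix gives
$$\|\hat f\|_\mu^2\ge\frac{\|\Pi Y\|^2}{n\lambda_r}$$
for a projection $\Pi$ of rank $r$ that depends only on the design. Apply Theorem 5 and (A.9), and then let $r\to\infty$. For every $\varepsilon>0$, w.h.p. $\|\hat f\|_\mu^2\ge e^{(\gamma_d-\varepsilon)\rho}/n$. If $\liminf s>1$ and $\varepsilon$ is small, this gives
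$$\|\hat f\|_\mu^2\ge e^{2\varepsilon\rho}\quad\text{w.h.p.}\tag{A.10}$$

6) *The fit is almost a pure interaction.* We have $\|\hat f\|_n^2\le\|Y\|^2/n=O_P(1)$. Lemma 2 and (A.10) therefore give $\|\hat f\mathbf 1_{\mathcal X\setminus\mathcal C_H}\|_\mu=o_P(\|\hat f\|_\mu)$. By the Cauchy–Schwarz inequality in $x_i$, and since $\rho/m\to0$,
$$\|\mathbb E_i\hat f\|_\mu\le\|\hat f\mathbf 1_{\mathcal X\setminus\mathcal C_H}\|_\mu+\frac{H\rho}m\|\hat f\|_\mu=o_P(\|\hat f\|_\mu).$$
Since $\mathbb E_i\hat f=\sum_{U\not\ni i}\hat f_U$,
$$1-\hat S_{[d]}\le\frac{\sum_{U\ne[d]}\|\hat f_U\|_\mu^2}{\|\hat f\|_\mu^2}\le\sum_{i=1}^d\frac{\|\mathbb E_i\hat f\|_\mu^2}{\|\hat f\|_\mu^2}\to0$$
in probability. This proves Theorem 2(b).

7) *The noiseless example.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. With independent uniform signs $\xi_{\ell,k}$, put
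$$f_\xi(\mathbf x)=4x_1+\sum_{\ell\ge1}\ell^{-2}2^{-\ell p}\sum_{k\in\mathbb Z}\xi_{\ell,k}\,\chi(2^\ell x_1-k).$$
Level $\ell$ has Hölder norm of order $p$ at most $C\ell^{-2}$, and the series has modulus less than 4. Hence every $f_\xi$ is $p$-smooth, nonconstant and bounded by 8.

Choose $\ell$ with $2^\ell\asymp n^2\ln n$. W.h.p., the first coordinates of the design points are more than $2^{1-\ell}$ apart. Let $k_j$ be the integer nearest to $2^\ell x_{j,1}$. Then the bump with index $(\ell,k_j)$ equals one at $\mathbf x_j$ and zero at the other design points.

Condition on the design and on all signs except the $\xi_{\ell,k_j}$. Then $Y$ is a fixed vector plus independent signs of amplitude $\ell^{-2}2^{-\ell p}=n^{-2p+o(1)}$. Step 5, applied after dividing by this amplitude, gives w.h.p.
$$\|\hat f\|_\mu^2\ge n^{-1-4p+o(1)}e^{(\gamma_d-\varepsilon)\rho}.$$
As $\liminf s>1+4p$, (A.10) holds for small $\varepsilon$. Step 6 then gives $\mathbb E(1-\hat S_{[d]})\to0$, where the expectation is over both the signs and the design.

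Along a subsequence, $\mathbb E[1-\hat S_{[d]}\mid\xi]\to0$ for almost every $\xi$. Fixing one such $\xi$ proves Theorem 3(b). ∎
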